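\documentclass[11pt]{article}
\usepackage[letterpaper,margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist{nosep,topsep=3pt,itemsep=3pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\arctanh}{arctanh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Approximate counting at zero field in the hypergraph Ising model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-14mm}
\begin{abstract}
We give an FPRAS for the ferromagnetic Ising model on hypergraphs throughout the Lee--Yang range, at any nonnegative field (including zero) and with no degree bound. For edges of size $6$ and $7$ the algorithm works beyond that range, down to the strengths $\lambda=1/5$ and $\lambda=2/9$, and every smaller positive strength is \#BIS-hard.
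\end{abstract}

Give each edge $e$ of a hypergraph a strength $\lambda_e\in[0,1]$ and each vertex a field $h_v\ge0$, with $\lambda_e$ and $\tanh h_v$ rational. The ferromagnetic Ising partition function is
\[
Z:=\E_{\sigma\in\{\pm1\}^V}\Big[e^{\sum_v h_v\sigma_v}\prod_e\psi_e(\sigma)\Big],\qquad
\psi_e(\sigma):=1-\lambda_e+\lambda_e2^{|e|-1}[\sigma\text{ is constant on }e]\,.
\]
Our main result involves two strengths for edges of size $r$:
\[
\lambda_r:=\frac{r-3}{3(r-1)}\,,\qquad
\lambda_r^{\rm LY}:=\frac{\cos^{r-1}\frac{\pi}{r-1}}{1+\cos^{r-1}\frac{\pi}{r-1}}\quad(r\ge3)\,.
\]

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item There is an FPRAS for $Z$, at all fields $h_v\ge0$, on the hypergraphs in which every edge of size $r\le7$ has strength at least $\lambda_r$ and every edge of size $r\ge8$ has strength at least $\lambda_r^{\rm LY}$.
\item Fix $r\ge6$ and a rational $0<\lambda<\lambda_r$. Approximating $Z$ on $r$-uniform hypergraphs of strength $\lambda$ at zero field is \#BIS-hard.
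\end{enumerate}
\end{theorem}

Here \#BIS-hard means that an FPRAS would give one for counting independent sets in bipartite graphs~\cite{DGGJ}. If there is no such FPRAS, then $\lambda_6=1/5$ and $\lambda_7=2/9$ are exact computational thresholds. The theorem does not decide $r=4,5$ below $\lambda_r$, or $r\ge8$ between $\lambda_r$ and $\lambda_r^{\rm LY}$.

The starting point is Marwaha's inequality~\cite{Mar}, which settled a conjecture of Gu and Polyanskiy~\cite{GP}. On a hypertree, an edge whose other vertices have cavity magnetizations $t_1,\dots,t_{r-1}\in[0,1)$ passes on the field
\[
F_\lambda(t)=\frac12\ln\frac{1-\lambda+\lambda\prod_i(1+t_i)}{1-\lambda+\lambda\prod_i(1-t_i)}\,.
\]
Marwaha's theorem gives $F_\lambda(t)\le\lambda\sum_i\arctanh t_i$ for $r=4$: the edge never exceeds its linear response. We ask what bounds of this kind imply when there are cycles. By Newton's inequalities, $\lambda_r$ is the strength at which the companion bound $\tanh F_\lambda(t)\le\lambda\sum_it_i$ begins to hold.

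Jerrum and Sinclair~\cite{JS} proved part (a) for graphs. Liu, Sinclair and Srivastava~\cite[Theorem 1.2]{LSS} showed that for edges of size $r\ge3$ and strength at least $\lambda_r^{\rm LY}$, all zeros of $Z$ in a uniform complex field are imaginary. They deduced a deterministic approximation scheme in that range for bounded degree, bounded edge size and \emph{nonzero} field. They also remarked that the method of~\cite{JS} does not appear to extend to hypergraphs. Part (a) removes all three restrictions, using randomness. Since $\lambda^{\rm LY}_6\approx0.257$ and $\lambda^{\rm LY}_7\approx0.297$, it also shows that tractability extends past the Lee--Yang boundary.

The algorithm comes from a statement about tensor networks. A \emph{tensor} is a function $F\colon\{0,1\}^I\to\mathbb R_{\ge0}$ supported on strings of one parity, and $I$ is its set of \emph{legs}. A symmetric tensor is determined by its number of legs and its \emph{polynomial} $\sum_xF(x)t^{|x|}$. A \emph{gadget} is a finite set of tensors with some legs paired into \emph{wires}. An assignment $x$ to all legs has weight $w(x)$, the product of the tensors. A wire is a \emph{defect} if its two legs disagree. Summing $w$ over defect-free assignments of the wires gives a tensor on the unpaired legs.

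A \emph{network} is a gadget with no unpaired legs. Its value $Z$ is the total weight of the defect-free assignments, and $\mu:=w/Z$ is the distribution on them. Let $\Omega$ be the set of assignments of positive weight with at most two defects.

Call a tensor \emph{admissible} if it is given by a gadget built from the following pieces.
\begin{enumerate}[label=(\Alph*)]
\item Tensors with at most three legs. Also, tensors with four legs for which the numbers $\omega_0,\dots,\omega_3$, equal to $\sqrt{F(x)F(\bar x)}$ for the four complementary pairs $\{x,\bar x\}$, satisfy
\begin{equation}\label{eq:quad}
2\max_j\omega_j\le\omega_0+\omega_1+\omega_2+\omega_3\,.
\end{equation}
\item Symmetric tensors with polynomial $\prod_j(1+\theta_jt^2)$, where $\theta_j\ge0$.
\item For $r\in\{5,6,7\}$ and $\lambda_r\le\lambda\le1$, the tensor on $r$ legs that is $1$ on the zero string and $\lambda$ on every other even string.
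\end{enumerate}

\begin{theorem}\label{thm:net}
Let $w_0,\dots,w_L$ be efficiently computable weights of networks of admissible tensors on the same $m$ wires. Suppose that $w_j/3\le w_{j+1}\le3w_j$ pointwise, and that each network satisfies $0<w(\Omega)\le KZ$. Given a sample within total variation distance $\eta$ of $\mu_0$, one can sample any $\mu_j$ within distance $2\eta$ in time $\mathrm{poly}(m,L,K,1/\eta)$.
\end{theorem}

We have $Z_{j+1}/Z_j=\E_{\mu_j}[w_{j+1}/w_j]$, and the integrand lies in $[1/3,3]$. So for $\eta$ a small multiple of $\eps/L$, Theorem~\ref{thm:net} estimates $Z_L/Z_0$ within a factor $e^{\pm\eps}$ in polynomial time. We draw the consequences before proving it.

Call $\psi\colon\{\pm1\}^r\to\mathbb R_{\ge0}$ \emph{ferromagnetic} if $\E\psi=1$, $\psi(\sigma)=\psi(-\sigma)$, and all Fourier coefficients $\hat\psi(S)$ are nonnegative. Call it \emph{Lee--Yang} if $\E[\psi(\sigma)e^{\sum_ih_i\sigma_i}]\ne0$ whenever all $\operatorname{Re}h_i>0$.

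\begin{corollary}\label{cor:spin}
Theorem~\ref{thm:main}(a) holds. It still holds if we add any ferromagnetic Lee--Yang interactions, given by their rational Fourier coefficients, each of which is symmetric or has at most four variables.
\end{corollary}
\begin{proof}
Add one new vertex $\ast$ and replace $e^{h_v\sigma_v}$ by $(1+\sigma_v\sigma_\ast\tanh h_v)\cosh h_v$. This reduces to zero field. By Fourier expansion, $Z$ is then the value of a network with a tensor $\hat\psi_e$ for each interaction, the indicator of even parity for each vertex, and a wire for each incidence.

We check that these tensors are admissible. A parity indicator is a chain of three-legged ones. An edge of size $4$ has $\omega=(\sqrt\lambda,\lambda,\lambda,\lambda)$, so \eqref{eq:quad} reads $\lambda\ge1/9=\lambda_4$. Sizes $5,6,7$ are of type (C). Under the substitution $t_i=\tanh h_i$, the Lee--Yang property says that $P(t):=\sum_S\hat\psi(S)\prod_{i\in S}t_i$ has no zero with all $\operatorname{Re}t_i>0$. So a symmetric Lee--Yang interaction is of type (B). The same holds for an edge of strength at least $\lambda_r^{\rm LY}$, by the theorem of~\cite{LSS} applied to a single edge.

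Now take a Lee--Yang interaction on four variables. Inverting two variables if necessary, assume the largest $\omega_j$ is $\omega_0$, which belongs to $\{0000,1111\}$. Positive rescalings of the variables change the four ratios $F(x)/F(\bar x)$ independently, and multiply all $\omega_j$ by a common factor. So we may assume $F(x)=F(\bar x)$, passing to a limit by Hurwitz's theorem if some entries vanish. Then $P(t,t,t,t)=\omega_0(1+t^4)+2(\omega_1+\omega_2+\omega_3)t^2$, and its zeros are imaginary only if \eqref{eq:quad} holds.

To define $w_j$, replace each $\hat\psi_e(S)$ by $\gamma_j^{|S|}\hat\psi_e(S)$, where $\gamma_j=(1+1/m)^{j-L}$. This attaches two-legged tensors, so it preserves admissibility. It applies noise to $\psi_e$, so it preserves nonnegativity. The assignments whose defects are two given wires, at vertices $u$ and $v$, have total weight $\E[\sigma_u\sigma_v\prod_e\psi_e]\le Z$. A single defect is excluded by parity. Thus $K=m^2$ works. Finally $\hat\psi_e\le1$, so $1\le Z_0\le(1+\gamma_0)^m$. If $\gamma_0\le\eta/m$, then $Z_0\in[1,e^\eta]$ and the zero assignment is within distance $\eta$ of $\mu_0$. This needs only $L=O(m\ln(m/\eta))$.
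\end{proof}

The reduction of Bravyi and Gosset~\cite{BG}, who treated the case $c_{ij}=0$ below, gives a quantum consequence as well. See~\cite{WBGL,Wei} for recent work on such Lee--Yang Hamiltonians.

\begin{corollary}\label{cor:quantum}
Let $H=-\sum_{i<j}(a_{ij}\mathsf X_i\mathsf X_j+b_{ij}\mathsf Y_i\mathsf Y_j+c_{ij}\mathsf Z_i\mathsf Z_j)-\sum_ig_i\mathsf Z_i$ act on $n$ qubits, with rational coefficients and $|b_{ij}|,|c_{ij}|\le a_{ij}$. Put $M=1+\sum a_{ij}+\sum|g_i|$. Then $\Tr e^{-H}$ can be approximated within a factor $e^{\pm\eps}$ in randomized time polynomial in the input size, $M$ and $1/\eps$.
\end{corollary}
\begin{proof}
Let $N$ be a large multiple of $M^2/\eps$ and let $\delta=1/(2N)$. Let $A$ be the product of the gates $1-\delta H'$, with one term $H'$ for each pair and each qubit, and put $T=AA^{\sf T}$. Then $\|N\ln T+H\|=O(M^2/N)$, so it suffices to approximate $\Tr T^N$. This is the value of a network. A two-qubit gate has $\omega=(1+\delta c,\,1-\delta c,\,\delta(a+b),\,\delta(a-b))$, which satisfies \eqref{eq:quad} because $|c|\le a$.

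A defect inserts a Pauli $\mathsf X$. Conjugating it to the end of its copy of $T$ gives an operator of norm $e^{O(M/N)}$. By H\"older's inequality, $|\Tr(BT^kB'T^{N-k})|\le\|B\|\|B'\|\Tr T^N$. So $K=O(m^2)$. Apply Theorem~\ref{thm:net} to the networks for $sH$, with $s$ rising from about $\eta/M$ to $1$ by factors $1+1/m$. The first network has value $2^ne^{O(\eta)}$. Its distribution is within $O(\eta)$ of uniform on the $2^n$ assignments that are constant along each qubit.
\end{proof}

\section{Proof of the sampling theorem}

We will compare two copies of a network that disagree on one leg, and push the disagreement forward without letting it branch. The route may depend on the entire network, since the algorithm never computes it. For a chosen leg $i$, write $F^s$ for $F$ with $x_i=s$, and let $\ip{G,R}:=\sum_yG(y)R(y)$. The next definition is recursive in the number of legs.

\begin{definition}
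A tensor $F$ is \emph{steerable} if the following holds for every leg $i$ and every function $R\ge0$ of the other legs with $\ip{F^0,R},\ip{F^1,R}>0$. There are finitely many $p_k>0$ with sum $1$, legs $a_k\ne i$, bits $\xi_k$, and steerable tensors $G_k$ on the legs other than $i,a_k$, such that the functions $G_k^s:=[x_{a_k}=\xi_k\oplus s]\,G_k$ satisfy $\ip{G_k^s,R}>0$ and, pointwise,
\begin{equation}\label{eq:steer}
\frac{F^s}{\ip{F^s,R}}\ \ge\ \sum_kp_k\frac{G_k^s}{\ip{G_k^s,R}}\qquad\text{for }s=0,1\,.
\end{equation}
\end{definition}

By parity, every tensor with at most two legs is steerable.

\begin{fact}\label{fact:limit}
A limit of steerable tensors is steerable, and it is enough to check \eqref{eq:steer} for $R>0$.
\end{fact}
\begin{proof}
Suppose \eqref{eq:steer} can be achieved along a sequence converging to $(F,R)$. By Carath\'eodory's theorem we may bound the number of terms. Each term is bounded by the left side. So along a subsequence, $a_k$ and $\xi_k$ are constant while $p_k$ and the terms converge. Drop the terms with $p_k\to0$. Each remaining limit has the required form, with $G_k$ steerable by induction on the number of legs.
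\end{proof}

\paragraph{The exploration.}
Take a gadget of steerable tensors, an unpaired leg $i$, and a function $R\ge0$ of the other unpaired legs. Let $Z^s$ be the sum of $wR$ over defect-free assignments with $x_i=s$, and assume $Z^0,Z^1>0$. We grow a family of \emph{branches} in rounds. A branch $b$ consists of:
\begin{itemize}
\item a set $P$ of pinned legs, with values $y\oplus s$ in copy $s\in\{0,1\}$;
\item unless $b$ is finished, an active leg $a\notin P$, with value $\xi\oplus s$ in copy $s$;
\item a product $U_b$ of steerable tensors on the unpinned legs, and numbers $p_b,c_b^0,c_b^1>0$.
\end{itemize}
Let $Y_b^s$ be the sum of $U_bR$ in copy $s$, over the assignments of the unpinned legs in which $a$ has its value and no fully unpinned wire is a defect. In every round we maintain $\sum_bp_b=1$ and
\begin{equation}\label{eq:inv}
c_b^sY_b^s=p_bZ^s\,,\qquad
\sum_bc_b^s\,[x_P=y\oplus s]\,U_b(x)\le w(x)\quad\text{for all }x\text{, with or without defects.}
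\end{equation}

Start with one branch having $P=\emptyset$, $a=i$, $\xi=0$, $U_b=w$ and $p_b=c_b^s=1$. In each round, treat every unfinished branch as follows. Let $F$ be the factor of $U_b$ that contains $a$, sliced at $a$. Summing out the other factors gives $Y_b^s=\ip{F^{\xi\oplus s},R'}$, with the same $R'$ in both copies. Apply \eqref{eq:steer} with $R'$, and create one child for each $k$. The child pins $a$ and $a_k$, replaces $F$ by $G_k$, multiplies $p_b$ by $p_k$, and multiplies $c_b^s$ by $p_kY_b^s/\ip{G_k^{\xi\oplus s},R'}$. If $a_k$ is unpaired, the child is finished. Otherwise the partner of $a_k$ becomes active, with the same value as $a_k$. This preserves \eqref{eq:inv}. Each round pins two more legs, so eventually all branches are finished.

\begin{lemma}\label{lem:gadget}
A gadget of steerable tensors is steerable.
\end{lemma}
\begin{proof}
Induct on the number of unpaired legs. Run the exploration to the end, and sum the inequality in \eqref{eq:inv} over defect-free assignments of the wires. The result is \eqref{eq:steer}, with one term per branch. The tensor in that term is the gadget formed by $U_b$, which has two fewer unpaired legs.
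\end{proof}

In particular, pinning or negating a leg preserves steerability. The key local step is an extreme point argument.

\begin{lemma}\label{lem:four}
Tensors of type (A) are steerable.
\end{lemma}
\begin{proof}
Take four legs and $R>0$. The cube on the three legs other than $i$ splits into four antipodal pairs $\{y_j,\bar y_j\}$, where $F^0$ is supported on the $y_j$ and $F^1$ on the $\bar y_j$. For $j\ne k$, the strings $y_j$ and $\bar y_k$ differ in exactly one leg. Put $u_j=F^0(y_j)/\ip{F^0,R}$ and $v_j=F^1(\bar y_j)/\ip{F^1,R}$. Then $(u,v)$ lies in the compact set
\[
\mathcal K:=\Big\{(u,v)\ge0:\ \sum_ju_jR(y_j)=\sum_jv_jR(\bar y_j)=1,\ \text{ and }\omega_j=\sqrt{u_jv_j}\text{ satisfies \eqref{eq:quad}}\Big\}.
\]
So it is a finite convex combination of extreme points of the convex hull of $\mathcal K$. These points lie in $\mathcal K$, and none is the midpoint of two distinct points of $\mathcal K$. We show that each is a single term of \eqref{eq:steer}. Let $J=\{j:\omega_j>0\}$, and note that \eqref{eq:quad} excludes $|J|=1$.
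\begin{itemize}
\item Suppose $J=\emptyset$. Perturbing $u$ or $v$ within its support keeps $\omega=0$. So $u$ and $v$ are point masses at different indices $j,k$. Since $y_j$ and $\bar y_k$ differ in one leg, this is a single term.
\item Suppose $|J|=2$, say $J=\{0,1\}$. Then $\omega_0=\omega_1$. If $u_k>0$ for some $k\notin J$, we could scale $(u_0,u_1)$ by $1\pm\eps$ and compensate with $u_k$, staying in $\mathcal K$. So $u$ is supported on $J$, and likewise $v$. Let $a$ be the leg where $y_0$ and $y_1$ agree. Negating $a$ sends $y_0\mapsto\bar y_1$ and $y_1\mapsto\bar y_0$. The equation $u_0v_0=u_1v_1$ says that $(u_0,u_1)$ is proportional to $(v_1,v_0)$. So this is a single term too.
\item Suppose $|J|\ge3$, say $0,1,2\in J$ with $\omega_0$ largest. Multiply $(u_j,v_j)$ by $1+\eps d_j$ for $j=1,2$, and adjust $u_0,v_0$ to keep the two normalizations. Then $\omega_1+\omega_2+\omega_3$ is affine in $\eps$, while $\omega_0=\sqrt{u_0v_0}$ is concave. Choose $(d_1,d_2)\ne0$ so that their derivatives agree at $\eps=0$; this is one homogeneous linear equation. Then $\omega_0\le\omega_1+\omega_2+\omega_3$ persists for small $\eps$ of either sign. The other three inequalities in \eqref{eq:quad} were strict. So the point is not extreme.
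\end{itemize}
For three legs, add a fourth leg forced to equal $0$, so that all $\omega_j=0$, and then pin it.
\end{proof}

\begin{corollary}\label{cor:sym}
Averaging a steerable tensor over the permutations of some of its legs gives a steerable tensor. In particular, tensors of type (B) are steerable.
\end{corollary}
\begin{proof}
The gate that swaps two bits with probability $p$ has $\omega=(1,1-p,p,0)$, so it is of type (A). These gates generate a uniform permutation of $n$ bits: swap positions $j$ and $n$ with probability $1/(j+1)$ for $j=1,\dots,n-1$, then recurse on the first $n-1$ positions. Now use Lemma~\ref{lem:gadget}. A tensor of type (B) is the average of a product of tensors with at most two legs.
\end{proof}

To go beyond the Lee--Yang range, we split a symmetric tensor into two smaller ones. Let $F$ be symmetric and supported on even strings, and write the polynomials of $F^0$ and $F^1$ as $g(t^2)$ and $t\,q(t^2)$. For $\zeta>0$ define polynomials in $z$ by
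\[
\alpha(z):=\frac{zq(z)g(\zeta)-\zeta q(\zeta)g(z)}{z-\zeta}\,,\qquad
\beta(z):=\frac{g(z)q(\zeta)-g(\zeta)q(z)}{z-\zeta}\,.
\]

\begin{lemma}\label{lem:split}
Suppose $F$ has $r$ legs, and for every $\zeta>0$ both $\alpha(t^2)$ and $t\beta(t^2)$ are polynomials of nonzero steerable symmetric tensors on $r-2$ legs. Then $F$ is steerable.
\end{lemma}
\begin{proof}
With $z=t^2$, direct computation gives
\begin{equation}\label{eq:split}
q(\zeta)\,g=\alpha+t^2\beta\,,\qquad g(\zeta)\,tq=t\alpha+\zeta\,t\beta\,.
\end{equation}
Fix $R>0$. For a polynomial $p$, let $\ell(p)$ be the inner product of $R$ with the symmetric tensor on $r-1$ legs that has polynomial $p$. The ratio $\ell(t\alpha)\ell(t^2\beta)/\big(\ell(\alpha)\ell(t\beta)\big)$ is continuous in $\zeta$. It stays between two positive constants, because $\alpha$ and $\beta$ have nonnegative coefficients. So it equals $\zeta$ for some $\zeta>0$.

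For this $\zeta$, the first summand carries the same fraction of $\ell$ in both equations of \eqref{eq:split}. So the normalized pair $(F^0,F^1)$ is a convex combination of the normalized pairs $(\alpha,t\alpha)$ and $(t^2\beta,t\beta)$. These are the slices of two steerable tensors. For the first, multiply the tensor of $\alpha$ by $[x_i=x_a]$, where $a$ is a new leg, and average over permutations of all legs except $i$. For the second, do the same with $t\beta$ and $[x_i\ne x_a]$. Combining their decompositions gives \eqref{eq:steer} for $F$.
\end{proof}

\begin{corollary}\label{cor:567}
Tensors of type (C) are steerable.
\end{corollary}
\begin{proof}
\emph{Five legs.} We show more: a symmetric tensor with polynomial $f_0+f_1t^2+f_2t^4$ and positive coefficients is steerable if $3f_1^2\ge10f_0f_2$. Here $5g=5f_0+3f_1z+f_2z^2$ and $5q=2f_1+4f_2z$. The ratios of the coefficients of $zq$ to those of $g$ increase with the degree. By the hypothesis, the ratios of the coefficients of $g$ to those of $q$ are nondecreasing. So $\alpha$ and $\beta$ are nonzero with nonnegative coefficients. They give tensors on three legs, and Lemma~\ref{lem:split} applies. Negating all legs gives the same criterion for $t(f_0+f_1t^2+f_2t^4)$. For type (C) we have $(f_0,f_1,f_2)=(1,10\lambda,5\lambda)$, and the criterion is $\lambda\ge1/6$.

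In the remaining cases, multiply the tensor by $c=1/\lambda$, and let $\alpha_k,\beta_k$ be the coefficients of $z^k$.

\emph{Six legs}, $1\le c\le5$. Here $g=c+10z+5z^2$ and $q=5+10z+z^2$, so
\begin{gather*}
\alpha_0=c(5+10\zeta+\zeta^2),\quad\alpha_1=10c+(c+75)\zeta+10\zeta^2,\quad\alpha_2=c+10\zeta+5\zeta^2,\\
\beta_0=50-10c+(25-c)\zeta,\quad\beta_1=25-c+40\zeta .
\end{gather*}
All are positive. The four-legged tensor of $t\beta$ has all $\omega_j$ equal. The tensor of $\alpha$ satisfies \eqref{eq:quad} if $\alpha_1^2\ge4\alpha_0\alpha_2$. This holds because every coefficient below is nonnegative:
\[
\alpha_1^2-4\alpha_0\alpha_2=80c^2+(1300c-20c^2)\zeta+(5625-150c-3c^2)\zeta^2+(1500-220c)\zeta^3+(100-20c)\zeta^4 .
\]

\emph{Seven legs}, $1\le c\le9/2$. Here $g=c+15z+15z^2+z^3$ and $q=6+20z+6z^2$, so
\begin{gather*}
\alpha_0=c(6+20\zeta+6\zeta^2),\quad\alpha_1=20c+(6c+210)\zeta+84\zeta^2,\quad\alpha_2=6c+84\zeta+70\zeta^2,\\
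\beta_0=90-20c+(90-6c)\zeta+6\zeta^2,\quad\beta_1=90-6c+216\zeta+20\zeta^2,\quad\beta_2=6+20\zeta+6\zeta^2 .
\end{gather*}
All are positive, and we use the five-leg criterion. It holds for $\beta$ since $\beta_1\ge\beta_0$ and $3\beta_1\ge10\beta_2$. It holds for $\alpha$ since, again, every coefficient is nonnegative in
\begin{multline*}
3\alpha_1^2-10\alpha_0\alpha_2=840c^2+(20160c-480c^2)\zeta+(132300-3360c-252c^2)\zeta^2\\
+(105840-16016c)\zeta^3+(21168-4200c)\zeta^4 .
\end{multline*}
In both cases Lemma~\ref{lem:split} applies.
\end{proof}

So every admissible tensor is steerable. Next we turn the exploration into a flow. For $x,x'\in\Omega$, write $x\sim x'$ if they differ in exactly two legs. For $\phi\colon\Omega\to\mathbb R$, define the following sum over ordered pairs:
\[
\mathcal D(\phi):=\sum_{x\sim x'}\min\{w(x),w(x')\}\,(\phi(x)-\phi(x'))^2 .
\]

\begin{lemma}\label{lem:flow}
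In a network of steerable tensors with $m$ wires, let $Z^s$ be the defect-free weight with a given wire $e$ equal to $s$, and let $\mu^s$ be the corresponding conditional distribution. If $Z^0,Z^1>0$, then
\[
\big|\E_{\mu^1}\phi-\E_{\mu^0}\phi\big|\le m\sqrt{\frac{2\,w(\Omega)\,\mathcal D(\phi)}{Z^0Z^1}}\,.
\]
\end{lemma}
\begin{proof}
Cut $e$ into two unpaired legs, and explore from one of them with $R=1$. There are at most $m$ rounds. By parity, the two legs of $e$ agree in every assignment of positive weight that has no other defect.

For a branch $b$, let $h_b(x)$ be $c_b^1[x_P=y\oplus1]U_b(x)$, restricted to the assignments of the unpinned legs counted by $Y_b^0$. Thus the pinned legs follow copy $1$ and the others follow copy $0$. The total mass of $h_b$ is $H_b=c_b^1Y_b^0$. Only $e$ and the wire of the active leg can be defects, so $h_b$ is supported on $\Omega$. By \eqref{eq:inv}, $\sum_bh_b\le w$ in each round. Exchanging the two copies shows in the same way that $\sum_bc_b^0Y_b^1\le w(\Omega)$.

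Let $\rho_k=\sum_bp_bh_b/H_b$, summed over the branches after round $k$. By Cauchy--Schwarz and \eqref{eq:inv},
\begin{equation}\label{eq:energy}
\sum_{x\in\Omega}\frac{\rho_k(x)^2}{w(x)}\le\sum_b\frac{p_b^2}{H_b}
=\sum_b\frac{c_b^0Y_b^0\,c_b^1Y_b^1}{Z^0Z^1\,c_b^1Y_b^0}\le\frac{w(\Omega)}{Z^0Z^1}\,.
\end{equation}
We have $\rho_0=\mu^0$. A finished branch has $Y_b^0=Y_b^1$, so $\rho_m=\sum_bh_b/Z^1\le\mu^1$. Both are probability distributions, so $\rho_m=\mu^1$.

The two sides of \eqref{eq:steer} have the same inner product with $R$, so they agree wherever $R>0$. Hence the law of the unpinned legs in copy $0$ of a branch is the mixture of their laws in its children. This couples $\rho_k$ to $\rho_{k+1}$: choose the child, then negate the two newly pinned legs. Finished branches stay put. Let $\pi$ be this coupling. Using $1/\min\{w,w'\}\le1/w+1/w'$ and \eqref{eq:energy} for its two marginals,
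\[
\sum_{x\sim x'}\frac{\pi(x,x')^2}{\min\{w(x),w(x')\}}\le\frac{2w(\Omega)}{Z^0Z^1}\,.
\]
Now bound $|\E_{\rho_{k+1}}\phi-\E_{\rho_k}\phi|$ by Cauchy--Schwarz, and sum over $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Fix one of the networks and a function $\phi\colon\Omega\to[0,1]$. Reveal the wires one at a time. For an assignment $\tau$ to the first $j-1$ wires, use the subscript $\tau$ for the network with those wires pinned, and let $\Delta_\tau$ be the difference of the conditional means of $\phi$ at wire $j$. Then
\[
\Var_\mu\phi=\frac1Z\sum_{j=1}^m\sum_\tau\frac{Z_\tau^0Z_\tau^1}{Z_\tau^0+Z_\tau^1}\Delta_\tau^2
\le\frac mZ\sum_{j=1}^m\sum_\tau\sqrt{w(\Omega_\tau)\mathcal D_\tau(\phi)/2}
\le\frac{m^2}Z\sqrt{w(\Omega)\mathcal D(\phi)/2}\,,
\]
where terms with $Z_\tau^0Z_\tau^1=0$ are omitted. The first inequality uses $\Delta_\tau^2\le|\Delta_\tau|$ and Lemma~\ref{lem:flow}. The second is Cauchy--Schwarz, since the sets $\Omega_\tau$ are disjoint for fixed $j$.

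Run the lazy Metropolis chain for $w$ on $\Omega$ that proposes to negate a uniformly random pair of legs. Let $Q$ be this chain observed only at defect-free states. Then $Q$ is lazy and reversible for $\mu$. Given $\phi$ on the defect-free states, extend it by its expected value at the first defect-free state reached, and by $0$ where none is reachable. For this harmonic extension, the two chains have the same Dirichlet form up to normalization, which gives $\ip{\phi,(1-Q)\phi}_\mu\ge\mathcal D(\phi)/(8m^2Z)$. Since $Q$ is positive semidefinite,
\[
\Var_\mu\phi-\Var_\mu Q\phi\ \ge\ \ip{\phi,(1-Q)\phi}_\mu\ \ge\ \frac{(\Var_\mu\phi)^2}{4Km^6}\,.
\]
Iterating gives $\Var_\mu Q^t\phi\le4Km^6/t$. So from any starting distribution $\nu\le9\mu$, the total variation distance to $\mu$ after $t$ steps is at most $6\sqrt{Km^6/t}$. By Kac's lemma, these $t$ steps take at most $9Kt$ Metropolis steps in expectation.

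Since $\mu_j\le9\mu_{j+1}$, we can run the chains for $w_1,w_2,\dots$ in turn. Take $t=144Km^6L^2/\eta^2$, and stop each run after at most $18KtL/\eta$ Metropolis steps. Started from $\mu_j$, a run ends within distance $\eta/L$ of $\mu_{j+1}$. These errors add, for a total of at most $2\eta$ including the initial error.
\end{proof}

\section{Proof of hardness}

Fix $r\ge6$ and a rational $0<\lambda<\lambda_r$. A \emph{system} consists of $r$-edges of strength $\lambda$ and ordinary edges $1+\theta\sigma_u\sigma_v$ with rational $\theta\in(0,1)$, at zero field. Let $X$ be the sum of the spins on some set of its vertices, and let $\Lambda(t):=\ln\ip{e^{tX}}$, averaged in the Gibbs distribution. Call the system \emph{superlinear} if, for some such $X$, we have $\Lambda(t_1)/t_1^2<\Lambda(t_2)/t_2^2$ for some $0<t_1<t_2$. We construct one, turn it into a bit, and then encode independent sets.

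\begin{lemma}\label{lem:super}
A superlinear system exists.
\end{lemma}
\begin{proof}
Join each vertex of an $r$-edge to a terminal by an ordinary edge of strength $\theta$, and average out the $r$-edge. This gives an interaction $\psi_\theta$ on the $r$ terminals, with mean $1$. It is log-supermodular, being a marginal of a log-supermodular function. Let $S$ be the sum of the terminals under the density $\psi_\theta$. Put $u=(r-1)\lambda$ and $v=\theta^2u$. The two-point and four-point correlations are $\theta^2\lambda$ and $\theta^4\lambda$. So $S$ has variance $r(1+v)$ and fourth cumulant $-r\kappa$, where
\[
\kappa=2+8v+3rv^2-(r-2)(r-3)\theta^2v\,.
\]
Let $I_S$ and $I_\pm$ be the Cram\'er rate functions of $S$ and of a uniform sign. For an integer $D\ge2$ and $y\in[-1,1]$, set
\[
\Gamma_\theta(y):=\frac DrI_S(ry)-(D-1)I_\pm(y)
=a_\theta\frac{y^2}2+\Big(\frac{D\kappa}{(1+v)^4}-2(D-1)\Big)\frac{y^4}{24}+O(y^6)\,,
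\]
where $a_\theta=D/(1+v)-(D-1)$. We choose $D$ and $\theta_1\in(0,1]$ so that $a_{\theta_1}\ge0$ and the quartic coefficient at $\theta_1$ is negative.
\begin{itemize}
\item If $u\ge1$, take $D=2$ and $\theta_1^2=1/u$. We need $\kappa=10+3r-(r-2)(r-3)/u<16$. This is exactly $\lambda<\lambda_r$.
\item If $1/5<u<1$, take $D=2$ and $\theta_1=1$. Since $r\ge6$, we have $\kappa\le2-4u+18u^2$. Also $(1+u)^4-(2-4u+18u^2)=(1-u)^2(u^2+6u-1)>0$.
\item If $u\le1/5$, take $D=1+\lfloor1/u\rfloor$ and $\theta_1=1$. Then $\kappa\le2-4u+18u^2<2$, while $(1-1/D)(1+u)^4\ge(1-u)(1+4u)\ge1$.
\end{itemize}

Consider the $\theta\in[0,\theta_1]$ for which $\Gamma_\theta(y)\ge a_\theta y^2/2$ on $[-1,1]$. This set is closed. It contains $0$, since $\Gamma_0=I_\pm$, and it omits $\theta_1$. At its largest element $a_\theta>0$. Fix a rational $\theta$ slightly above that element. By continuity, $a_\theta>0$ and $\Gamma_\theta(y)>0$ for $y\ne0$, but $\Gamma_\theta(y_*)<a_\theta y_*^2/2$ for some $y_*>0$. Let $p(t)=\max_y(ty-\Gamma_\theta(y))$. Then $p(0)=0$, and $p(t)/t^2\to1/(2a_\theta)$ as $t\to0$. At $t_2=a_\theta y_*$ we have $p(t_2)/t_2^2>1/(2a_\theta)$. So $p(t_1)/t_1^2<p(t_2)/t_2^2$ for some $0<t_1<t_2$.

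Take $n$ vertices with $D$ slots each, where $r$ divides $n$. Split the slots uniformly at random into groups of $r$, and place $\psi_\theta$ on each group. With probability bounded away from $0$, no group repeats a vertex. Let $Z(t)$ be the partition function with field $t$ on these $n$ vertices.

Ruozzi's theorem~\cite[Corollary 4.2]{Ruo} says that for binary log-supermodular factors, $\ln Z$ is at least the Bethe functional of any locally consistent marginals. Give each vertex mean $y$, and give each group the exponential tilt of $\psi_\theta$ with that mean. When no group repeats a vertex, this gives $\ln Z(t)\ge n(ty-\Gamma_\theta(y))$, and hence $\ln Z(t)\ge np(t)$.

For the upper bound, fix $\sigma$ with average spin $y$. The expected product of the interactions is
\[
\frac{\Pr[Dn/r\text{ independent copies of }S\text{ sum to }Dny]}{\Pr[Dn\text{ uniform signs sum to }Dny]}
\le(Dn+1)\,e^{-\frac{Dn}rI_S(ry)+DnI_\pm(y)}\,.
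\]
Such $\sigma$ form a fraction at most $e^{-nI_\pm(y)}$ of all configurations. So $\E Z(t)=O(n^2)e^{np(t)}$. By Markov's inequality, some outcome has $\ln Z(t)=np(t)+O(\ln n)$ at all three points $t=0,t_1,t_2$. As $\Lambda(t)=\ln Z(t)-\ln Z(0)$, this system is superlinear for large $n$.
\end{proof}

Fix this system, and let $I$ be the rate function of its $X$.

\begin{lemma}\label{lem:two}
There are $b,h>0$ such that $G(y):=by^2/2+hy-I(y)$ has exactly two maximizers $y_0<y_1$.
\end{lemma}
\begin{proof}
If $I(\sqrt s)$ were convex in $s$, then $I'(y)/y$ would be nondecreasing for $y>0$. Then $\Lambda'(t)/t$, and with it $\Lambda(t)/t^2$, would be nonincreasing. So $I(\sqrt s)$ is increasing but not convex. Its convex envelope therefore gives a $b_0>0$ such that, at $(b,h)=(b_0,0)$, there are two nonnegative maximizers with a non-maximizer $z$ between them. The point $z$ remains a non-maximizer for nearby parameters.

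Consider $\max_{y\ge z}G-\max_{y\le z}G$. It is negative at $(b,0)$ for $b<b_0$. For a fixed small $h_1>0$ it is positive at $(b_0,h_1)$, and so at $(b,h_1)$ for $b$ near $b_0$. Thus every $b$ slightly below $b_0$ has an $h\in(0,h_1)$ with at least two maximizers.

Three maximizers give three non-collinear subgradients $(y^2/2,y)$ of the convex function $(b,h)\mapsto\max G$. Subdifferentials at distinct points have disjoint interiors. So this happens at only countably many $(b,h)$, and we can avoid them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{A bit.} Take $N$ independent copies of the system, and let $S$ now be the sum of their variables $X$. Reweight by $\exp(bS^2/2N+hS)$, and put $x=(S/N-y_0)/(y_1-y_0)$. By Chernoff's bound, the event $S=k$ has weight at most $e^{NG(k/N)}$. By the method of types, for each $i\in\{0,1\}$ some $k=Ny_i+O(1)$ has weight at least $N^{-O(1)}e^{N\max G}$. The slope of $I$ is infinite at the ends of its domain, so the maximizers are interior points, where $G$ is analytic. Hence $G(y)\le\max G-c\,\mathrm{dist}(y,\{y_0,y_1\})^d$ for some constants $c,d>0$.

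Let $\delta=N^{-1/(d+2)}$, and let $W_i$ be the weight of the event $|x-i|\le\delta$. Both $W_i$ are within a factor $N^{O(1)}$ of $e^{N\max G}$. All other configurations together weigh at most $e^{N\max G-\Omega(1/\delta^2)}$. A shift of $h$ by $O(\ln N/N)$ therefore makes $W_0=W_1$, while changing each weight by a factor $N^{O(1)}$. So for large $N$ there are multiples $b,h,y_0,y_1$ of $N^{-2}$, in a fixed small box around the original values, such that with room to spare
\begin{equation}\label{eq:bit}
e^{-\delta}\le W_1/W_0\le e^\delta\,,\qquad\text{and the remaining weight is at most }e^{-1/\delta}W_0\,.
\end{equation}
The law of $S$ is computable by convolution, so exhaustive search finds such parameters in time $\mathrm{poly}(N)$.

\emph{The reduction.} Take a bipartite graph on $n$ vertices, with each edge $ij$ directed from left to right. After complementing the right side, its independent sets are the $x\in\{0,1\}^n$ with $x_i(1-x_j)=0$ on every edge. Place one bit at each vertex, and multiply the weight by
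\[
\exp\Big(-B\sum_{ij}x_i(1-x_j)\Big)\,,\qquad B=n+\lceil1/\eps\rceil\,.
\]
Each $x_i$ is bounded. So the exponent is always $O(Bn^2)$, and it changes by $O(Bn^2\delta)$ when each $x_i$ moves by at most $\delta$. Choose $N=\mathrm{poly}(n,1/\eps)$ so that $Bn^2\delta$ is a small multiple of $\eps$. By \eqref{eq:bit}, each independent set contributes $e^{O(\eps)}W_0^n$. The other points of $\{0,1\}^n$ contribute $O(2^ne^{-B})W_0^n$ in total. Configurations with some $x_i$ outside both windows contribute at most $n3^ne^{-1/\delta+O(Bn^2)}W_0^n$. So the total weight is $e^{O(\eps)}W_0^n$ times the number of independent sets.

\emph{Returning to $r$-edges.} Expand all the added exponents in the spins. This gives a known constant, nonnegative pair couplings, and fields $h-O(Bn/N)\ge0$ on the spins counted by $X$. Replace the fields by couplings to one new vertex. An $r$-edge with $r-2$ private vertices acts as $1+\lambda\sigma_u\sigma_v$, so a path of $\ell$ such edges acts as a coupling $\arctanh(\lambda^\ell)$. Parallel paths add their couplings. Taking $\ell$ to be a large multiple of $\ln(nN/\eps)$, we replace every pair coupling by polynomially many paths, with total error at most $\eps$ in the exponent. The result is an $r$-uniform hypergraph of strength $\lambda$ at zero field. Its partition function is the number of independent sets, up to a computable factor and an error $e^{O(\eps)}$.
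\end{proof}

\section*{Acknowledgements}
Several ingredients are borrowed. The chain with two defects follows Jerrum and Sinclair~\cite{JS} and McQuillan~\cite{McQ}. On four legs, McQuillan's windability condition is \eqref{eq:quad} for the squares $\omega_j^2$, which requires $\lambda\ge1/3$ where we need $\lambda\ge1/9$. Moving one disagreement along an adaptively chosen route appears in Feder and Mihail~\cite{FM} and Chen and Gu~\cite{CG}. Lemma~\ref{lem:four} is in the spirit of localization by extreme points~\cite{FG}. I recall the idea of bounding the quadratic energy of a flow under successive conditioning from a 2026 OpenAI preprint on counting common bases of two matroids. That work may already cover the number-conserving cases of Corollary~\ref{cor:quantum}. Using a first-order transition as a bit in a \#BIS reduction is due to Goldberg and Jerrum~\cite{GJ}.

\end{document}
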